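# Computational Lower Bounds for Robust Mean Estimation with Mean-Shift Contamination

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the time needed to estimate a mean in $\mathbb R^d$ when the noise distribution is known and an adversary shifts an $\alpha$ fraction of the samples. Diakonikolas, Iakovidis, Kane and Liu showed that $\widetilde O(d/\delta^2)$ samples suffice when every error vector has a Fourier witness of size $\delta$. Their estimator searches over exponentially many frequencies and exponentially many candidate means. We show that, under the Learning with Errors (LWE) assumption, each search is a separate source of hardness.

First, we construct isotropic distributions with $\delta=\Omega(1)$, an efficient sampler, and an efficiently computable characteristic function. For these, $O(d\log d)$ samples determine the mean to error $d^{-3}$, yet no polynomial-time algorithm achieves even the constant error $\alpha/\pi$. Second, we show that inverse-polynomial accuracy remains hard when the density and the witnesses are given explicitly. This holds for a family with $\delta=\Omega(1)$, and also for a strongly log-concave perturbation of the Gaussian. If LWE is exponentially hard, all these tasks need time $2^{\Omega(d)}$, while exhaustive search takes time $2^{O(d\log d)}$. Our main technical tool is a kernel that performs Fourier matching for a whole ball of means at once, using only shifts from a lattice coset.

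## 1 Introduction

A central question in robust statistics is whether the accuracy attainable from contaminated data can be attained efficiently [DK23]. With arbitrary outliers, that accuracy is limited. Even for a univariate Gaussian, an $\alpha$ fraction of outliers forces error $\Omega(\alpha)$ at every sample size. The following model restricts the outliers enough that the error can tend to zero.

**Definition 1.1 (Mean-shift contamination).** Let $D$ be a known mean-zero distribution on $\mathbb R^d$. An *$\alpha$-contamination with mean $\mu$* is a distribution $D*((1-\alpha)\delta_\mu+\alpha Q)$, where $\delta_\mu$ is a point mass and $Q$ is any probability measure. The task is to estimate $\mu$ from i.i.d. samples. We assume throughout that $\|\mu\|\le1$.

For Gaussian $D$, Kotekal and Gao [KG25] found the univariate minimax rate, and [DIKP25] gave a multivariate estimator with near-optimal sample complexity and sample-polynomial running time. For general $D$, Diakonikolas, Iakovidis, Kane and Liu [DIKL26] bounded the sample complexity in terms of the characteristic function $\phi_D(\omega)=\mathbf E_{x\sim D}\,e^{2\pi i\omega\cdot x}$.

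**Definition 1.2 (Witnesses [DIKL26]).** The distribution $D$ satisfies the *$(\epsilon,A,\delta)$-witness condition* if every $v$ with $\|v\|\ge\epsilon$ has a *witness*: a frequency $\omega$ with $|\sin(\pi\omega\cdot v)|\ge A$ and $|\phi_D(\omega)|\ge\delta$.

**Fact 1.3 ([DIKL26, Theorem 3.2], with $A=0.7$).** *Let $\alpha\le1/4$ and $L,M\ge2$. Suppose that $D$ satisfies the $(\epsilon,0.7,\delta)$-witness condition, $\phi_D$ is $L$-Lipschitz, and the density of $D$ satisfies $\max_j\|\partial_jp\|_{L^1}\le M$. Given a value oracle for $\phi_D$, one can estimate $\mu$ to error $\epsilon$ with probability $2/3$ from $O(d\delta^{-2}\log(dLM/\delta))$ samples.*

The estimator compares each point in a cover of the candidate means against each point in a cover of the frequencies. When the parameters are polynomially bounded, this takes time $2^{O(d\log d)}$. The Gaussian case suggests that the search might be avoidable.

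*Do large Fourier witnesses make mean estimation computationally easy? If not, does it become easy once the witnesses are handed to the algorithm?*

We answer both questions negatively, assuming that LWE is hard.

### 1.1 Our Results

We construct three families of base distributions, each indexed by a public matrix. Every member can be sampled in polynomial time, and its characteristic function can be evaluated in polynomial time. The formal statements are Theorems 3.2, 4.2 and 4.3.

**Theorem 1.4 (Informal Main Result).** *Fix $\alpha\in(0,1/4]$. Each family in Table 1 satisfies the hypotheses of Fact 1.3 with $L=O(1)$ and $M\le\mathrm{poly}(d)$. Under the LWE assumption, no polynomial-time algorithm achieves the error in the last column. Under the exponential LWE assumption, achieving it takes time $2^{\Omega(d)}$.*

**Table 1.** The three hard families. The exponents have not been optimized.

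| Family | Base distribution | $\delta$ | Witnesses given | Attainable error; samples | Hard error |
|---|---|---|---|---|---|
| I | Covariance $(12/\pi^2)I$ | $0.04$ | No | $d^{-3}$; $O(d\log d)$ | $\alpha/\pi$ |
| II | Covariance $(12/\pi^2)I$, computable density | $0.04$ | Yes | $d^{-7}$; $O(d\log d)$ | $d^{-7}$ |
| III | Strongly log-concave, closed-form density | $d^{-O(1)}$ | Yes | $d^{-7}$; $\mathrm{poly}(d)$ | $d^{-7}$ |

Under the exponential assumption, the running time of [DIKL26] is therefore optimal up to a factor $O(\log d)$ in the exponent. Family I also rules out running time $f(\epsilon,\alpha,\delta)\cdot\mathrm{poly}(d,L,M)$ for every function $f$. For this family, efficient algorithms face the same $\Omega(\alpha)$ barrier as they do with arbitrary outliers.

In all three families the hardness comes from the contamination. Without outliers, the average of $O(d/\epsilon^2)$ samples has error $\epsilon$.

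**Remark 1.5 (Scope).** Some complexity assumption is necessary, because the search in Fact 1.3 can be carried out in the polynomial hierarchy. Our bounds concern algorithms that receive the description of $D$ as input. They do not exclude advice obtained by unbounded preprocessing of $D$.

**Related Work.** For small constant $\alpha$, Kalavasis, Kothari, Li and Zampetakis [KKLZ26] give an estimator whose running time is polynomial in $d$ and $1/\inf|\phi_D|$. The infimum is over a ball of radius $O(d^3/\epsilon)$. Theorem 1.4 shows that it cannot be replaced by the witness size. Information–computation gaps are known in other contamination models [DKS17, DKP26]. We know of no earlier one for mean-shift contamination with a known base distribution.

Pseudorandom distributions with a hidden Fourier coefficient come from lattice cryptography [AD97, Reg04]. They were used to prove hardness of learning mixtures in [BRST21, GVV22], where the hidden structure belongs to the unknown distribution. The use of short dual vectors to certify distance from a lattice follows [Ban93, AR05]. Fourier matching for *two* means appears in [KG25, DIKL26], and [DIKL26] observed that band-limited noise prevents consistency. Our explicit two-point construction is Boas's interpolation formula [Boa54]. The new ingredients here are the reductions and the simultaneous matching of Section 4.

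### 1.2 Notation and Preliminaries

Write $\chi_\omega(x)=e^{2\pi i\omega\cdot x}$ and $\widehat f(\omega)=\int f\chi_\omega$. The *spectrum* of $f$ is the support of $\widehat f$. Let $\mathbb T=\mathbb R/\mathbb Z$, $\|y\|_{\mathbb T}=\mathrm{dist}(y,\mathbb Z)$, $\langle y\rangle=1+|y|$, and $\operatorname{sinc}y=\sin(\pi y)/(\pi y)$. We write $\gamma_\tau$ for the density of $\mathcal N(0,\tau^2I)$ and $\gamma=\gamma_1$. The symbol $\lesssim$ hides absolute constants.

Fix $\alpha\in(0,1/4]$, and let $d$ be sufficiently large in terms of $\alpha$. Let $q\le2d^6$ be the least prime exceeding $d^6$, and set $\beta=d^{-5}$. Let $k$ be the largest integer with $q^k\le(\sqrt d/10)^d$, so $k=(1+o(1))d/12$. A matrix $G\in\mathbb Z_q^{d\times k}$ defines a lattice and its dual:
$$\Lambda=\mathbb Z^d+q^{-1}G\mathbb Z^k,\qquad \Lambda^*=\{w\in\mathbb Z^d:G^\top w\equiv0\bmod q\}.$$
Let $U_{G,\tau}$ be the law on $\mathbb T^d$ of $Gs/q+g$, where $s\in\mathbb Z_q^k$ is uniform and $g\sim\gamma_\tau$ is independent of $s$. Its density is the $\Lambda$-periodic function
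$$h_{G,\tau}=\sum_{w\in\Lambda^*}e^{-2\pi^2\tau^2\|w\|^2}\chi_w.\tag{1}$$

**Definition 1.6 (LWE).** Given a uniformly random $G$ and one point $u\in\mathbb T^d$, distinguish $u\sim U_{G,\beta}$ from uniform $u$. The *LWE assumption* is that polynomial-time algorithms have advantage $d^{-\omega(1)}$. The *exponential LWE assumption* is that, for some $c>0$, algorithms running in time $2^{ck}$ have advantage at most $2^{-ck}$.

This is standard decision LWE in dimension $k$, with $O(k)$ equations and polynomial modulus. Since $\beta q\ge d$, it lies in the range covered by the quantum reductions from worst-case lattice problems with polynomial approximation factors [Reg09, PRS17].

Call $G$ *good* if it has rank $k$, every nonzero $z\in\Lambda$ has $\|z\|\ge1$, and every nonzero $w\in\Lambda^*$ has $\|w\|_\infty>\sqrt d/50$. A random $G$ is good with probability $1-o(1)$ (Claim A.3). For good $G$ we have $\det\Lambda=q^{-k}$.

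An algorithm *achieves error $\epsilon$ on a family* $(D_G)$ if the following holds for at least $9/10$ of the good matrices $G$. For all $\mu$ and $Q$, given $G$ and sample access, it outputs an $\epsilon$-accurate estimate with probability at least $2/3$. It may use as many samples as it has time to read.

We describe reductions using exact real numbers. Their samplers use only uniform and Gaussian variables, elementary functions, and rejection sampling with constant acceptance probability. A time-$T$ algorithm reads at most $T$ bits, so truncating to $\mathrm{poly}(d,T)$ bits and rejection rounds has negligible effect.

## 2 Our Techniques

**Hiding the Witnesses.** Our densities are products of a slowly varying envelope $b$ and a $\Lambda$-periodic factor. Their characteristic functions consist of copies of $\widehat b$ centered at points of $\Lambda^*$. The copy at the origin witnesses long error vectors, and the other copies witness short ones.

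With the periodic factor $h_{G,\beta}$, an efficient algorithm cannot tell the base distribution from the envelope alone. For a band-limited envelope, two means at distance $\Theta(\alpha)$ can produce identical observations. Thus the means are statistically distinguishable but computationally indistinguishable. Evaluating $\phi_D$ does not help, since it only requires *checking* a dual vector, whereas a witness requires *finding* a short one.

**Hiding the Mean.** If the witnesses are known, the periodic factor reveals the coset $\mu+\Lambda$. We design an adversary under which the samples reveal nothing else. Estimating $\mu$ then amounts to finding the short vector in a given coset, which is bounded distance decoding.

Two-point matching is not enough, because the reduction must generate samples without knowing which of exponentially many means is correct. We take a kernel $V$ with $b*V=b$ and a fixed probability density $K$ that dominates all small translation differences of $V$. Then
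$$\kappa_\mu=K+\frac{1-\alpha}{\alpha}\bigl(V-V(\cdot-\mu)\bigr)\tag{2}$$
is a probability density for every small $\mu$, and
$$(1-\alpha)\,b(\cdot-\mu)+\alpha\,b*\kappa_\mu=(1-\alpha)\,b+\alpha\,b*K.\tag{3}$$
The right side does not depend on $\mu$. To leave the periodic factor intact, we restrict $\kappa_\mu$ to the coset $\mu+\Lambda$.

This restriction preserves (3) if the bandwidth of $\kappa_\mu$ is smaller than the spacing of $\Lambda^*$. Constant-size witnesses require $\Lambda$ to have minimum distance $\Omega(1)$. Minkowski's theorem then leaves bandwidth only $N=O(\sqrt d)$ per coordinate. The usual $L^1$ bound for a product of de la Vallée Poussin kernels is $e^{O(d/N)}$, which is too large. We construct a kernel with a band-limited majorant of mass $e^{O(d/N^2)}=O(1)$.

**Log-Concavity.** For Family III, the envelope is Gaussian and the periodic factor is $1$ plus a small trigonometric polynomial. We choose its frequencies far apart. Modulating $V$ by these frequencies lets the adversary move the envelope while holding the periodic factor fixed.

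## 3 Lower Bound for Constant Accuracy

Define the envelope
$$b_1(y)=\tfrac38\operatorname{sinc}^4(y/4),\qquad b(x)=\prod_{i=1}^db_1(x_i).$$
The function $b_1$ is a probability density with $|b_1|,|b_1'|\lesssim\langle y\rangle^{-4}$. Its transform is a cubic B-spline that vanishes for $|\omega|\ge1/2$ and satisfies
$$\widehat b_1(\omega)=1-24\omega^2+48|\omega|^3\qquad(|\omega|\le1/4).\tag{4}$$

By Poisson summation (Fact A.1), $\sum_{x\in u+\mathbb Z^d}b(x)=1$ for every $u$. Let $\mathrm{Lift}(u)$ be the random point of $u+\mathbb Z^d$ with these probabilities. Its coordinates are independent, and each can be sampled by rejection. If $u$ has density $h$ on $\mathbb T^d$, then $\mathrm{Lift}(u)$ has density $bh$ on $\mathbb R^d$.

Let $D_{G,\tau}$ be the law of $\mathrm{Lift}(u)$ for $u\sim U_{G,\tau}$. Its density is $b\,h_{G,\tau}$, so (1) gives
$$\phi_{D_{G,\tau}}(\omega)=\sum_{w\in\Lambda^*}e^{-2\pi^2\tau^2\|w\|^2}\,\widehat b(\omega-w).\tag{5}$$
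Only the integer vector nearest to $\omega$ can contribute. Hence (5) is evaluated by rounding $\omega$ and checking whether $G^\top w\equiv0$. The remaining basic properties are proved in Appendix B.

**Claim 3.1 (Regularity and long vectors).** *For $\tau\in(0,1]$, the distribution $D_{G,\tau}$ has mean zero and covariance $(12/\pi^2)I$. One may take $L=7$ and $M=O(1/\tau)$. If $\|v\|\ge0.99$, then $\omega_v=0.99\,v/(4\|v\|^2)$ satisfies $\|\omega_v\|\le1/4$ and is a witness for $v$ with $A=0.7$ and $\delta=0.04$.*

**Theorem 3.2 (Family I).**

1. *For every good $G$, the distribution $D_{G,\beta}$ satisfies the $(d^{-3},0.7,0.04)$-witness condition. Hence $O(d\log d)$ samples suffice for error $d^{-3}$.*
2. *If a time-$T$ algorithm achieves error $\alpha/\pi$ on this family, then LWE can be solved with advantage $\Omega(1/T)$ in time $\mathrm{poly}(d,T)$.*

The proof uses an explicit pair of means that the envelope cannot distinguish.

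**Lemma 3.3 (Two-point matching).** *Let $\eta=\pi^{-1}\arcsin(\alpha/(1-\alpha))$, so that $\alpha/\pi<\eta<1/2$. There is an efficiently samplable $Y\sim(1-\alpha)\delta_\eta+\alpha Q$ on $\mathbb R$ such that $X+Y\mathbf e_1$ and $X-Y\mathbf e_1$ have the same law when $X\sim b$ is independent of $Y$.*

*Proof.* Put $x_j=j+1/2$ for $j\ge0$. The functions $\sin(2\pi x_j\omega)$ form an orthogonal basis of $L^2[0,1/2]$, each with squared norm $1/4$. Computing coefficients gives
$$\sin(2\pi\eta\omega)=\sum_{j\ge0}c_j\sin(2\pi x_j\omega),\qquad c_j=\frac{(-1)^j\cos(\pi\eta)}{\pi}\cdot\frac{2\eta}{x_j^2-\eta^2}.$$
The series converges uniformly and both sides are odd, so the identity holds for all $|\omega|\le1/2$. At $\omega=1/2$ it reads $\sum_j|c_j|=\sin(\pi\eta)$.

Let $Q$ put mass $|c_j|/\sin(\pi\eta)$ at $(-1)^{j+1}x_j$. These masses are $O(\langle j\rangle^{-2})$, so $Q$ can be sampled by rejection. For $|\omega|\le1/2$,
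$$\mathbf E\sin(2\pi\omega Y)=\Bigl(1-\alpha-\frac{\alpha}{\sin(\pi\eta)}\Bigr)\sin(2\pi\eta\omega)=0.$$
Thus $Y$ and $-Y$ have the same characteristic function on the spectrum of $b_1$. ∎

*Proof of Theorem 3.2.* For part 1, Claim 3.1 handles $\|v\|\ge0.99$. Suppose $d^{-3}\le\|v\|<0.99$. Since $G$ is good, $\mathrm{dist}(v,\Lambda)\ge d^{-3}$.

Write $\Theta_r(S)=\sum_{x\in S}e^{-\pi\|x\|^2/r^2}$ and set $r=2d^{7/2}$. Draw $w\in\Lambda^*$ with probability proportional to $e^{-\pi\|w\|^2/r^2}$. The coset $\Lambda+v$ avoids the ball of radius $\sqrt d/r$. Poisson summation and Banaszczyk's inequality (Fact A.2) therefore give
$$\mathbf E\cos(2\pi w\cdot v)=\frac{\Theta_{1/r}(\Lambda+v)}{\Theta_{1/r}(\Lambda)}\le2^{-d},\qquad \Pr[\|w\|>2d^4]\le2^{-d}.$$
Hence some $w\in\Lambda^*$ has $\|w\|\le2d^4$ and $\cos(2\pi w\cdot v)\le0.02$. The second inequality says that $|\sin(\pi w\cdot v)|\ge0.7$. By (5), the first gives $\phi_{D_{G,\beta}}(w)\ge e^{-8\pi^2/d^2}\ge0.04$. The sample bound now follows from Fact 1.3.

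For part 2, suppose first that we receive $G$ and independent points $u_1,\dots,u_T$, either all from $U_{G,\beta}$ or all uniform. Choose a uniform sign $\sigma$ and independent copies $Y_i$ of $Y$. Run the algorithm for at most $T$ steps on $G$ and the samples
$$\mathrm{Lift}(u_i)+\sigma Y_i\mathbf e_1.$$
Accept if its output satisfies $\sigma\widehat\mu_1>0$.

In the first case, the samples come from an $\alpha$-contamination of $D_{G,\beta}$ with mean $\sigma\eta\mathbf e_1$. Since $\eta>\alpha/\pi$, we accept with probability at least $\frac9{10}\cdot\frac23-o(1)=0.6-o(1)$. In the second case, $\mathrm{Lift}(u_i)\sim b$. By Lemma 3.3 the algorithm's input is independent of $\sigma$, so we accept with probability at most $1/2$.

Now suppose we have a single LWE challenge $(G,u)$. Place $u$ at a uniformly random position in $\{1,\dots,T\}$. Fill the earlier positions with fresh draws from $U_{G,\beta}$, which we can generate from $G$, and the later ones with uniform points. The acceptance probabilities telescope, giving advantage at least $(0.1-o(1))/T$. ∎

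## 4 Lower Bounds with Explicit Witnesses

We now remove the difficulty of finding witnesses. The following list, constructed in Appendix C, will witness every short error vector.

**Claim 4.1 (An explicit list).** *Given a good $G$, one can compute in polynomial time a set $W\subset\Lambda^*$ of size $m=O(d\log d)$ such that:*

1. *Every $w\in W$ has $\|w\|\le d^{28}$.*
2. *The set $\overline W=\{0\}\cup W\cup(-W)$ has $2m+1$ points, with pairwise $\ell_\infty$ distances at least $d^2$.*
3. *If $d^{-7}\le\|v\|<0.99$, then $|\sin(\pi w\cdot v)|\ge0.7$ for some $w\in W$.*

**Theorem 4.2 (Family II).** *Let $\tau=d^{-29}$.*

1. *For every good $G$, the distribution $D_{G,\tau}$ satisfies the $(d^{-7},0.7,0.04)$-witness condition, with a witness for each $v$ in $W\cup\{\omega_v\}$. Hence $O(d\log d)$ samples suffice for error $d^{-7}$. The density can be evaluated to additive error $e^{-d^2}$ in polynomial time.*
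2. *If a time-$T$ algorithm achieves error $d^{-7}$ on this family, then LWE can be solved with advantage at least $1/2$ in time $\mathrm{poly}(d,T)$.*

**Theorem 4.3 (Family III).** *For good $G$, let $E_G$ have density*
$$p(x)=Z^{-1}\gamma(x)\bigl(1+\xi(x)\bigr),\qquad \xi(x)=a\sum_{w\in W}\cos(2\pi w\cdot x),\qquad a=d^{-60},$$
*where $Z$ is the normalizing constant.*

1. *The density is even, and $\|\nabla^2\log p+I\|_{\mathrm{op}}\le1/d$ everywhere. The distribution satisfies the $(d^{-7},0.7,a/4)$-witness condition, with a witness for each $v$ in $W\cup\{\omega_v\}$ and with $L,M=O(1)$. Hence $\mathrm{poly}(d)$ samples suffice for error $d^{-7}$.*
2. *If a time-$T$ algorithm achieves error $d^{-7}$ on this family, then LWE can be solved with advantage at least $1/2$ in time $\mathrm{poly}(d,T)$.*

Both proofs generate contaminated samples from the coset of the mean alone. We first show that this suffices.

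**Lemma 4.4 (Simulation implies hardness).** *Suppose that, given a good $G$ and $t\in\mathbb R^d$, we can sample a distribution $P_t$ in polynomial time. Suppose also that, whenever $t\in\mu+\Lambda$ with $\|\mu\|\le d^{-4}$, the law $P_t$ is within total variation distance $e^{-d^2}$ of an $\alpha$-contamination of $D_G$ with mean $\mu$. Then a time-$T$ algorithm achieving error $d^{-7}$ on $(D_G)$ yields an LWE distinguisher with advantage at least $1/2$ and running time $\mathrm{poly}(d,T)$.*

*Proof.* Let $t\in[0,1)^d$ represent the challenge. We will accept only upon finding $z\in\Lambda$ with $\|t-z\|\le d^{-4}$. For uniform $t$, such a point exists with probability at most $q^k(2d^{-4})^d=o(1)$.

In the LWE case, $t\in\mu+\Lambda$, where $\mu\sim\gamma_\beta$ is the LWE noise. With probability $1-o(1)$, the matrix is good and $\|\mu\|\le d^{-4}$. If $T>e^{d^2}/100$, we find $z$ by enumerating all $q^k$ secrets.

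Otherwise, run the algorithm on samples from $P_t$, and round $t-\widehat\mu$ to the nearest $z\in q^{-1}\mathbb Z^d$. Reject if any step fails or exceeds its time bound. On a matrix for which the algorithm works, $\|\widehat\mu-\mu\|\le d^{-7}<1/(2q)$ with probability at least $2/3-1/100$. In that event $z=t-\mu$. We therefore accept with probability at least $0.9\cdot0.65-o(1)>0.58$. ∎

The decoding step is a worst-case reduction. It recovers every sufficiently short $\mu$ from its coset, on every good lattice for which the estimator works.

The next lemma is the main construction.

**Lemma 4.5 (Simultaneous Fourier matching).** *There are an absolute constant $C_0$, a continuous $V:\mathbb R^d\to\mathbb R$, and a continuous, efficiently samplable probability density $K$ such that:*

1. *$\widehat V=1$ on $[-1/2,1/2]^d$.*
2. *The spectra of $V$ and $K$ lie in $\{\|\omega\|_\infty\le\sqrt d/100\}$.*
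3. *$|V|\le C_0K$, and $K(y)\prod_i\langle y_i\rangle^4$ is bounded.*
4. *For all $y$ and all $\|\mu\|\le1/d$, we have $|V(y-\mu)-V(y)|\le C_0\,d\,\|\mu\|\,K(y)$.*

*Proof.* We first work in one dimension. Let $\rho=b_1*b_1$, an even probability density with spectrum in $[-1/2,1/2]$. The bounds on $b_1$ and $b_1'$ give $|\rho|,|\rho'|\lesssim\langle y\rangle^{-4}$. Also, $b_1\gtrsim1$ on $[-2,2]$, and every interval of length $4$ contains a full period of $\sin^4(\pi y/4)$. Hence $\rho(y)\gtrsim\int_{y-2}^{y+2}b_1\gtrsim\langle y\rangle^{-4}$. In summary,
$$\rho(y)\asymp\langle y\rangle^{-4},\qquad|\rho'|\lesssim\rho.\tag{6}$$

Set $N=\sqrt d/50$ and $\rho_N(y)=N\rho(Ny)$. Fix a real Schwartz function $\psi$ with spectrum in $[-1,1]$ and $\widehat\psi=1$ on $[-1/2,1/2]$. Define
$$\zeta=\psi-\psi*\rho_N,\qquad V_1=\rho_N+\zeta.$$
Then $\widehat V_1=1$ on $[-1/2,1/2]$, and the spectrum of $V_1$ lies in $[-N/2,N/2]$.

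We claim that, for an absolute integer constant $C_1$,
$$|\zeta|,\ |\zeta'|\le C_1N^{-2}\rho.\tag{7}$$
Since $\rho_N$ is even,
$$\zeta(y)=-\frac12\int\bigl(\psi(y+s)+\psi(y-s)-2\psi(y)\bigr)\rho_N(s)\,ds.$$
For $|s|\le\langle y\rangle/2$, the second difference is $O(s^2\langle y\rangle^{-4})$. As $\int s^2\rho_N\lesssim N^{-2}$, this range contributes $O(N^{-2}\langle y\rangle^{-4})$. For $|s|>\langle y\rangle/2$, we use $\rho_N(s)\lesssim N^{-3}s^{-4}$. This range contributes at most a constant times
$$N^{-3}\bigl(\langle y\rangle^{-4}\|\psi\|_{L^1}+|\psi(y)|\bigr)\lesssim N^{-3}\langle y\rangle^{-4}.$$
The same argument applies with $\psi'$ in place of $\psi$. Together with (6), this proves (7).

Let $H_1=\rho_N+C_1N^{-2}\rho$. By (6) and (7), there is an absolute constant $C_2$ with
$$|V_1|\le H_1,\qquad|V_1'|\le C_2NH_1,\qquad|H_1'|\le C_2NH_1.\tag{8}$$
Define $V=V_1^{\otimes d}$, $H=H_1^{\otimes d}$, and $K=H/\int H$. The mass of the majorant is bounded independently of the dimension:
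$$\int H=(1+C_1N^{-2})^d\le e^{2500C_1}.$$
Properties 1–3 follow. Under $K$, the coordinates are independent mixtures of $\rho_N$ and $\rho$, so $K$ is efficiently samplable.

For property 4, put $\theta=C_2N\|\mu\|_1\le C_2d\|\mu\|\le C_2$. By (8), $|\partial_iV|\le C_2NH$, and $H(y-s\mu)\le e^\theta H(y)$ for $s\in[0,1]$. Integrating along the segment gives
$$|V(y-\mu)-V(y)|\le\theta e^\theta H(y)\le C_0\,d\,\|\mu\|\,K(y).\qquad∎$$

### 4.1 Proof of Theorem 4.2

For $w\in W$, equation (5) gives $\phi_{D_{G,\tau}}(w)\ge e^{-2\pi^2/d^2}$. The witness condition and the sample bound follow from Claims 3.1 and 4.1 and Fact 1.3.

To evaluate the density, write
$$h(x)=h_{G,\tau}(x)=q^{-k}\sum_{z\in\Lambda}\gamma_\tau(x-z).$$
Round $x$ to the nearest point of $q^{-1}\mathbb Z^d$, and keep its term if that point lies in $\Lambda$. All other grid points together contribute at most
$$\tau^{-d}\Bigl(\bigl(1+4e^{-1/(8q^2\tau^2)}\bigr)^d-1\Bigr)\le e^{-d^2}.$$
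Since $b\le1$, this proves part 1.

For part 2, let $t\in\mu+\Lambda$ with $\|\mu\|\le d^{-4}$, and define $\kappa_\mu$ by (2). It integrates to one. It is nonnegative by Lemma 4.5, because $C_0d\|\mu\|\le\alpha$. The adversary uses the discrete measure
$$Q_\mu=q^{-k}\sum_{z\in t+\Lambda}\kappa_\mu(z)\,\delta_z.$$

For each $x$, both $\kappa_\mu$ and $z\mapsto\kappa_\mu(z)b(x-z)$ have spectrum in the cube of half-width $\sqrt d/100+1/2\le\sqrt d/50$. As $G$ is good, this cube contains no nonzero point of $\Lambda^*$. Fact A.1 therefore shows that $Q_\mu$ is a probability measure and that
$$b*Q_\mu=b*\kappa_\mu.$$

Every shift $z\in t+\Lambda$, including $\mu$, satisfies $h(x-z)=h(x-t)$. Since $b*V=b$, identity (3) holds, and the contaminated density equals
$$h(x-t)\bigl[(1-\alpha)b(x-\mu)+\alpha(b*Q_\mu)(x)\bigr]=h(x-t)\bigl[(1-\alpha)b(x)+\alpha(b*K)(x)\bigr].\tag{9}$$

The right side can be sampled from $G$ and $t$ alone. Independently draw $y\sim(1-\alpha)\delta_0+\alpha K$ and $u\sim U_{G,\tau}$, and output
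$$y+\mathrm{Lift}(t+u-y).$$
Given $y$, the output has density $b(x-y)h(x-t)$. Averaging over $y$ gives (9) exactly, and Lemma 4.4 completes the proof. ∎

### 4.2 Proof of Theorem 4.3

By Claim 4.1, each of $|\xi|$, $\|\nabla\xi\|$ and $\|\nabla^2\xi\|_{\mathrm{op}}$ is at most $4\pi^2am\,d^{56}=o(d^{-2})$. The Hessian bound follows from
$$\nabla^2\log p+I=\frac{\nabla^2\xi}{1+\xi}-\frac{\nabla\xi\,\nabla\xi^\top}{(1+\xi)^2}.$$
The same estimates give $Z=1+o(1)$ and $L,M=O(1)$. Moreover,
$$\phi_{E_G}(\omega)=Z^{-1}\Bigl(e^{-2\pi^2\|\omega\|^2}+\frac a2\sum_{w\in\overline W\setminus\{0\}}e^{-2\pi^2\|\omega-w\|^2}\Bigr).$$
All terms are positive. Hence $\phi_{E_G}\ge a/4$ on $W$, and $\phi_{E_G}\ge1/4$ on the ball of radius $1/4$. This ball contains $\omega_v$ whenever $\|v\|\ge0.99$. Claim 4.1 and Fact 1.3 now give part 1.

For part 2, fix $t\in\mu+\Lambda$ with $\|\mu\|\le d^{-4}$. Rescale the functions of Lemma 4.5:
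$$V^\circ(y)=(2d)^dV(2dy),\qquad K^\circ(y)=(2d)^dK(2dy).$$
Then $\widehat{V^\circ}=1$ on $[-d,d]^d$, and the spectrum of $V^\circ$ lies in the cube of half-width $d^{3/2}/50$. Property 4 becomes
$$|V^\circ(y-\mu)-V^\circ(y)|\le2C_0d^{-2}K^\circ(y).\tag{10}$$

Let $F=\sum_{w\in\overline W}\chi_w$, a real function with $|F|\le2m+1$. For $z\in\mathbb R^d$, define
$$\nu_z(y)=V^\circ(y-z)\,F(y-t),\qquad r_z(x)=Z^{-1}\gamma(x-z)\bigl(1+\xi(x-t)\bigr).$$
Since $\widehat{V^\circ}$ vanishes on $\overline W\setminus\{0\}$, we have $\int\nu_z=1$. Also $\|\nu_z\|_{L^1}\le C_0(2m+1)$.

We claim that convolution with $\nu_z$ moves the envelope to $z$ and the periodic factor to $t$:
$$\|p*\nu_z-r_z\|_{L^1}\le e^{-2d^2}.\tag{11}$$
By Claim C.1, there is an integrable $\widetilde\gamma$ with spectrum in $[-d,d]^d$ and $\|\gamma-\widetilde\gamma\|_{L^1}\le e^{-3d^2}$. For $w,w'\in\overline W$,
$$(\widetilde\gamma\chi_w)*\bigl(V^\circ(\cdot-z)\chi_{w'}\bigr)=\begin{cases}\widetilde\gamma(\cdot-z)\,\chi_w,&w=w',\\0,&w\ne w'.\end{cases}$$
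The first case uses $\widetilde\gamma*V^\circ=\widetilde\gamma$. In the second, the two spectra are disjoint because $\|w-w'\|_\infty\ge d^2$. Expanding $1+\xi$ and $F$ in characters gives the exact identity
$$\bigl(\widetilde\gamma\,(1+\xi)\bigr)*\nu_z=\widetilde\gamma(\cdot-z)\bigl(1+\xi(\cdot-t)\bigr).$$
Divide by $Z$ and replace $\widetilde\gamma$ by $\gamma$ on both sides. The $L^1$ error is at most $2e^{-3d^2}(\|\nu_z\|_{L^1}+1)$, which proves (11).

The adversary uses the density
$$Q_\mu=K^\circ+\frac{1-\alpha}{\alpha}(\nu_0-\nu_\mu).$$
It integrates to one. It is nonnegative by (10), since $2C_0(2m+1)d^{-2}\le\alpha$.

Because $\xi$ is $\Lambda$-periodic, $r_\mu=p(\cdot-\mu)$. By (11), the contaminated density $(1-\alpha)r_\mu+\alpha\,p*Q_\mu$ is therefore within $L^1$ distance $2e^{-2d^2}$ of
$$(1-\alpha)\,r_0+\alpha\,p*K^\circ.$$
Comparing total masses shows that normalizing $r_0$ changes this function by at most another $2e^{-2d^2}$ in $L^1$. Let $P_t$ be the resulting distribution.

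The law $P_t$ depends only on $G$ and $t$. Both $p$ and the normalized $r_0$ can be sampled by rejection from $\gamma$, and $K^\circ$ is efficiently samplable. Lemma 4.4 completes the proof. ∎

## Appendix

Appendix A collects the lattice facts we use. Appendices B and C contain the deferred proofs.

## A Omitted Facts and Preliminaries

**Fact A.1 (Poisson summation).** *Let $\Gamma\subseteq q^{-1}\mathbb Z^d$ be a full-rank lattice. Let $f$ be continuous, with $f(z)\prod_i\langle z_i\rangle^4$ bounded and $\widehat f=0$ on $\Gamma^*\setminus\{0\}$. Then, for every $t$,*
$$\det\Gamma\sum_{z\in t+\Gamma}f(z)=\int f.$$

Indeed, the sum converges locally uniformly to a continuous $\Gamma$-periodic function of $t$, and all its nonconstant Fourier coefficients vanish.

**Fact A.2 ([Ban93, Lemma 1.5]).** *For every full-rank lattice $\Gamma\subset\mathbb R^d$, every $v\in\mathbb R^d$ and every $r>0$,*
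$$\Theta_r\bigl(\{x\in\Gamma+v:\|x\|>r\sqrt d\}\bigr)\le2^{-d}\,\Theta_r(\Gamma).$$

**Claim A.3.** *A uniformly random $G$ is good with probability $1-o(1)$.*

*Proof.* For $s\ne0$ in $\mathbb Z_q^k$, the vector $Gs$ is uniform in $\mathbb Z_q^d$. Place a cube of side $1/q$ around each point of $q^{-1}\mathbb Z^d$ in the unit ball. These cubes are disjoint and lie in the ball of radius $2$, whose volume is at most $(9/\sqrt d)^d$. Thus
$$\Pr[\mathrm{dist}(Gs/q,\mathbb Z^d)<1]\le(9/\sqrt d)^d.$$
A union bound over $s$ gives probability at most $0.9^d$. Outside this event, $G$ has rank $k$ and $\Lambda$ has minimum distance at least $1$.

A nonzero integer vector with $\|w\|_\infty\le\sqrt d/50$ is nonzero modulo $q$, so it lies in $\Lambda^*$ with probability $q^{-k}$. Maximality of $k$ gives $q^k\ge(\sqrt d/20)^d$. The expected number of such vectors in $\Lambda^*$ is at most $(\sqrt d/25+1)^d(20/\sqrt d)^d=o(1)$. ∎

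## B Omitted Content from Section 3

*Proof of Claim 3.1.* Write $h=h_{G,\tau}$. The density $bh$ is even. It has finite second moments because $\sum_j(u+j)^2b_1(u+j)$ is bounded uniformly in $u$. By (5), its characteristic function equals $\widehat b$ on $[-1/2,1/2]^d$. By (4), the Hessian of this function at zero is $-48I$, so the covariance is $(12/\pi^2)I$. Every directional derivative of the characteristic function along a unit vector is consequently at most $2\pi\sqrt{12/\pi^2}<7$ in modulus.

Summing over translates of the unit cube gives
$$\|\partial_i(bh)\|_{L^1}\le\sup_u\sum_{j\in\mathbb Z}|b_1'(u+j)|+\|\partial_ih\|_{L^1(\mathbb T^d)}.$$
The first term is $O(1)$. The second is at most $\|\partial_i\gamma_\tau\|_{L^1}\le1/\tau$, since $h$ is a mixture of periodized translates of $\gamma_\tau$.

If $\|v\|\ge0.99$, then $\|\omega_v\|\le1/4$ and $\sin(\pi\omega_v\cdot v)=\sin(0.2475\pi)>0.7$. For $|\omega|\le1/4$, equation (4) gives $0\le1-\widehat b_1(\omega)\le\min\{24\omega^2,3/4\}$. Since $1-y\ge e^{-2y}$ on $[0,3/4]$,
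$$\widehat b(\omega_v)\ge e^{-48\|\omega_v\|^2}\ge e^{-3}>0.04.\qquad∎$$

## C Omitted Content from Section 4

*Proof of Claim 4.1.* Permute the coordinates and apply invertible column operations modulo $q$ so that $G=\binom{I_k}{G'}$, with the entries of $G'$ in $\{0,\dots,q-1\}$. Consider
$$B=\begin{pmatrix}I_k/q&0\\G'/q&I_{d-k}\end{pmatrix},\qquad B^{-1}=\begin{pmatrix}qI_k&0\\-G'&I_{d-k}\end{pmatrix}.$$
The columns $\ell_1,\dots,\ell_d$ of $B$ form a basis of $\Lambda$, with $\|\ell_j\|\le\sqrt d$. The rows $w_1,\dots,w_d$ of $B^{-1}$ form the dual basis, with $\|w_j\|_\infty\le q$.

Set $w_0=0$, $i_0=\lceil10\log_2d\rceil$ and $J=4q\,2^{i_0}$. Define
$$u_j=(2j+1)J\,\mathbf e_1+w_j,\qquad W=\{2^iu_j:0\le i\le i_0,\ 0\le j\le d\}.$$
These vectors lie in $\Lambda^*$ because $q\mathbb Z^d\subseteq\Lambda^*$. Their norms are $O(d^{27})$, which gives property 1.

The first coordinate of $2^iu_j$ is within $J/4$ of $2^i(2j+1)J$. The positive integers $2^i(2j+1)$ are distinct. Hence the points of $\overline W$ are separated by at least $J/2\ge d^2$, which gives property 2.

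Suppose that $|\sin(\pi w\cdot v)|<0.7$ for all $w\in W$. Then $\|w\cdot v\|_{\mathbb T}<1/4$ for all $w\in W$. Since $\|2y\|_{\mathbb T}=2\|y\|_{\mathbb T}$ whenever $\|y\|_{\mathbb T}<1/4$, we obtain $\|u_j\cdot v\|_{\mathbb T}<d^{-10}/4$ for every $j$. The identity $w_j=u_j-(2j+1)u_0$ then gives $\|w_j\cdot v\|_{\mathbb T}\le d^{-9}$.

Rounding the coefficients in $v=\sum_j(w_j\cdot v)\ell_j$ yields $\mathrm{dist}(v,\Lambda)\le d^{-15/2}$. As $\Lambda$ has minimum distance at least $1$, this is impossible when $d^{-7}\le\|v\|<0.99$. This proves property 3. ∎

**Claim C.1 (Band-limited approximation of the Gaussian).** *There is $\widetilde\gamma\in L^1(\mathbb R^d)$ with spectrum in $[-d,d]^d$ and $\|\gamma-\widetilde\gamma\|_{L^1}\le e^{-3d^2}$.*

*Proof.* Let $\lambda:\mathbb R\to[0,1]$ equal $0$ for $|\omega|\le d/2$, equal $1$ for $|\omega|\ge d$, and be linear in between. Define $f$ by $\widehat f(\omega)=\lambda(\omega)e^{-2\pi^2\omega^2}$. Cauchy–Schwarz with weight $1+y^2$, followed by Plancherel's theorem, gives
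$$\|f\|_{L^1}\lesssim\|\widehat f\|_{L^2}+\|(\widehat f)'\|_{L^2}\lesssim d\,e^{-\pi^2d^2/2}.$$
So $\|f\|_{L^1}\le e^{-4d^2}$. Let $\varphi$ be the univariate standard normal density, and set $\widetilde\gamma=(\varphi-f)^{\otimes d}$. Its spectrum lies in $[-d,d]^d$, and
$$\|\gamma-\widetilde\gamma\|_{L^1}\le(1+\|f\|_{L^1})^d-1\le e^{-3d^2}.\qquad∎$$
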